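# Robust Estimation at Hellinger Rates Via a Single Distance

Claude

*Autonomous unpublished manuscript*

**Summary.** A sample of size $n$ on the line is to be fitted by a member of a family $\mathcal P$. The sampled distribution may lie outside $\mathcal P$, and some observations may have been replaced arbitrarily. We study one distance, the same for every family: the Hellinger distance between the probabilities of the sample spacings and equal weights. Its minimizer obeys a finite sample bound in squared Hellinger loss, with terms for contamination, for metric entropy without bracketing, and for structure in $\mathcal P$ below the scale $1/n$. The last term is at most $k/n$ if likelihood ratios cross each level at most $k$ times. Apart from contamination, the bound is an absolute constant times $1/n$ in every monotone likelihood ratio family, and times $n^{-4/5}$ for log-concave densities. In identifiable, compact, Lipschitz parametric families that are quadratic mean differentiable with nonsingular information, the asymptotic efficiency is $0.915$. Conversely, no distance chosen independently of the family satisfies such a bound, under replacement of observations and at all confidence levels, with $o(k)/n$ in place of $k/n$.

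## 1. Introduction

Let $\mathcal P$ be a family of probabilities on the line, and let $x=(x_1,\dots,x_n)$ be the data. The minimum distance method of Wolfowitz, 1957, assigns to each distribution $P$ a discrepancy $D(x,P)$ and selects the member of $\mathcal P$ for which it is least. Much of its appeal is that $D$ need not mention $\mathcal P$. This paper asks whether one such $D$ can be both robust and accurate across families of quite different kinds.

Millar, 1981, proved that each weighted Cramér-von Mises distance gives a locally asymptotically minimax estimator, for neighborhoods and a loss built from that same distance. His Subsect. 3B.8 leaves the choice of distance open. The choice matters. No fixed finite weight has efficiency bounded away from zero over smooth families, and for the uniform distributions on $[0,\theta]$ his estimators converge at rate $n^{-1/2}$, although clean data permit $n^{-1}$. Donoho and Liu, 1988, explained why minimum distance functionals are stable in their own metric. Oates, 2023, surveys the modern kernel versions, where the choice of kernel raises the same question.

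The natural scale for accuracy is the Hellinger distance $h$, since two distributions can be told apart from $n$ observations just when $nh^2$ is large. Robust estimators attaining Hellinger rates have long been known, but their criteria are built from the model. LeCam, 1973, and Birgé, 1983, 2006, discretize $\mathcal P$ and test its members against one another. The $\rho$-estimators of Baraud, Birgé and Sart, 2017, score each candidate against its strongest rival in $\mathcal P$. Without discretization, their bounds generally rest on Vapnik-Chervonenkis conditions and carry logarithmic factors. Yatracos, 1985, uses a distance defined by sets derived from $\mathcal P$, for $L_1$ loss, and Compton and Li, 2026, carry that approach over to Hellinger loss. The minimum Hellinger distance estimator of Beran, 1977, needs a preliminary density estimate. The likelihood is free of the model, but it is not robust, and its general theory requires entropy with bracketing (Wong and Shen, 1995).

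The estimator studied here maximizes
$$\sum_i\sqrt{F(x_{(i+1)})-F(x_{(i)})}$$
over the distribution functions $F$ of the model, the two tails being counted as one spacing. The criterion is not new. Apart from the treatment of the tails, it is one of the generalizations of the maximum spacing method (Cheng and Amin, 1983; Ranneby, 1984) introduced by Ranneby and Ekström, 1997, and Ghosh and Jammalamadaka, 2001. That literature proves consistency (see Ekström, 2001) and asymptotic normality under classical smoothness conditions, and reports robustness in simulations. We know of no finite sample risk bound for the criterion.

Our main result is that it satisfies a bound of LeCam-Birgé type in every family whose members can be resolved at the scale $1/n$. The reason is simple. Deleting an observation merges two adjacent spacings. The effect on the comparison of $P$ with $Q$ is controlled by the numbers $\sqrt{P(I)}-\sqrt{Q(I)}$ for those two spacings, and the squares of these numbers over all spacings sum to at most $2h^2(P,Q)$, *whatever the data*. A coupling of Marton, 1996, then shows that the criterion has sub-Gaussian increments in the Hellinger metric, under every sampling distribution. The same observation limits the damage done by gross errors.

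The resolution condition cannot be avoided. A distance ranks all distributions at once, whereas robust comparisons based on very fine structure can run in a cycle, as in Condorcet's paradox. This gives a lower bound for every criterion that does not depend on the model. Methods based on pairwise tests escape it, and in that respect they remain more general. Our finite sample constants are absolute but large, and no exact minimax constant is claimed.

Section 2 states the results. Section 3 applies them to regular, irregular and nonparametric families. Section 4 contains the proofs, and Sect. 5 two extensions.

## 2. Statement of Main Results

Write $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change from line to line.

Atoms are removed by the usual device. Attach an independent uniform label to each observation, order $R\times[0,1]$ lexicographically, and replace each distribution by its product with Lebesgue measure. Intervals and distribution functions (cdf's) refer to this order. Hellinger distances are unchanged, and the cdf of an observation, evaluated at that observation, is uniform. For a model of continuous distributions the labels have no effect.

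The data cut the line into $n$ *arcs*: $I_i=(x_{(i)},x_{(i+1)}]$ for $i<n$, and the union $I_n$ of the two tails. Define

$$D_x(P)=\tfrac12\sum_{i=1}^n\left(\sqrt{P(I_i)}-n^{-1/2}\right)^2=1-S_x(P),\qquad S_x(P)=\sum_{i=1}^n\sqrt{P(I_i)/n}.\tag{2.1}$$

Two features of the family enter the bound. The first is its size near a point $P_0\in\mathcal P$. Let $B(r)=\{P\in\mathcal P:h(P,P_0)\le r\}$. For a partition $\mathcal J$, let $h_{\mathcal J}$ be the Hellinger distance between vectors of cell probabilities. With $N(s,\cdot,\cdot)$ denoting covering numbers at radius $s$, put

$$w(r)=\sup_{\mathcal J}\int_0^r\sqrt{\log N(s,B(r),h_{\mathcal J})}\,ds,\tag{2.2}$$

the supremum being over partitions into at most $2n^3$ intervals. Since $h_{\mathcal J}\le h$, this is at most the ordinary Hellinger entropy integral.

The second feature is structure below the scale $1/n$. For a set $W$ define
$$e(W)=\sqrt{P(W)Q(W)}-\int_W\sqrt{dP\,dQ}=\sqrt{P(W)Q(W)}\;h^2(P_W,Q_W),$$
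where $P_W,Q_W$ are the conditional distributions. This is the amount of $h^2(P,Q)$ lost by collapsing $W$ to a point. Call an interval *short* if $P(W)$ and $Q(W)$ both lie in $[1/(8n),1/n]$, and set

$$\rho_n(P,Q)=\sup\Big\{\sum_je(W_j):\ W_j\text{ disjoint short intervals}\Big\}.\tag{2.3}$$

(2.4) **Theorem.** *There are absolute constants $c_0>0$ and $C$ with the following property. Let $\mathcal P$ be any family, let $P_0\in\mathcal P$, and let $\varepsilon\ge n^{-1/2}$ and $\delta\ge0$ satisfy*

$$w(r)\le c_0\sqrt n\,r^2\quad(r\ge\varepsilon),\qquad \rho_n(P,P_0)\le\tfrac12h^2(P,P_0)+\delta^2\quad(P\in\mathcal P).\tag{2.5}$$

*Let $X$ be an i.i.d. sample from any distribution $G$, and let $z\ge0$. With probability at least $1-e^{-z}$, for every $m$, every $y$ differing from $X$ in at most $m$ places, and every $P\in\mathcal P$ with $D_y(P)\le D_y(P_0)+1/n$,*

$$h^2(P,P_0)\le C\Big[h^2(G,P_0)+\varepsilon^2+\delta^2+\frac{m+z}{n}\Big].\tag{2.6}$$

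In particular (2.6) applies to any minimizer of $D_y$ to within $1/n$. The replacements may be chosen after the sample has been seen. The estimator uses none of $\varepsilon,\delta,m,z$.

Say that $P$ and $Q$ *cross at most $k$ times* if, for each $t>0$, the line can be cut into $k+1$ intervals on each of which the measure $P-tQ$ has one sign. A family has *monotone likelihood ratio* if it is linearly ordered and has densities, relative to some sigma finite measure, with $p(x)q(x')\ge p(x')q(x)$ whenever $P<Q$ and $x<x'$. In that case $k=1$.

(2.7) **Corollary.** *Suppose any two members of $\mathcal P$ cross at most $k$ times, $k\ge1$. Then (2.6) holds with $\varepsilon^2+\delta^2$ replaced by*

*(a) $(k\log n)/n$, with no further assumption;*

*(b) $(k+d\log A)/n$, if $N(s,B(r),h)\le(Ar/s)^d$ for $0<s\le r\le r_0$, where $d\ge1$, $A\ge2$ and $nr_0^2\ge Ck\log n$;*

*(c) $1/n$, if $\mathcal P$ has monotone likelihood ratio.*

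In regular families little efficiency is lost. The variance below agrees with the formula of Ghosh and Jammalamadaka, 2001. What is added is that no pointwise smoothness of densities is required.

(2.8) **Theorem.** *Let $\{P_\theta:\theta\in\Theta\subset R^d\}$ be quadratic mean differentiable at an interior point $\theta_0$, with nonsingular information $\mathcal I$. Suppose $h(P_{\theta_j},P_{\theta_0})\to0$ implies $\theta_j\to\theta_0$. Suppose also that either*

*(a) the number of crossings is bounded, and $\theta\mapsto P_\theta$ is Lipschitz for $h$ near $\theta_0$; or*

*(b) $\Theta$ is compact, and $\theta\mapsto P_\theta$ is Lipschitz for $h$ on $\Theta$.*

*If $\hat\theta_n$ minimizes $D_X(P_\theta)$ to within $o(1/n)$, then under $P_{\theta_0}$*
$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N\big(0,(16/\pi-4)\,\mathcal I^{-1}\big).$$

The efficiency is therefore $\pi/(16-4\pi)\approx0.915$ in all such families.

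**Subsection 2A: Necessity of the Resolution Term.** Here a *criterion* is any real function $D(x,P)$ of the data and one distribution, Borel in $x$.

(2.9) **Theorem.** *For every $A\ge1$ there are $c>0$ and $k_0$ such that the following holds for all $k_0\le k\le n$ and every criterion $D$. There exist $P,Q$ with piecewise constant densities, crossing at most $k$ times, with $h^2(P,Q)\ge ck/n$, and a random vector $Y$ differing from a sample from $P$ in at most $nh^2(P,Q)/A$ places, such that*
$$\Pr\{D(Y,Q)\le D(Y,P)\}\ge c.$$

For the family $\{P,Q\}$ one may take $\varepsilon^2=C/n$ and, by (4.8) below, $\delta^2=k/n$. Suppose some criterion satisfied (2.6), with constant $C'$, and with $o(k)/n$ in place of $\delta^2$. Taking $A=2C'$ and $e^{-z}<c$ would contradict (2.9) for large $k$.

**Subsection 2B: Kolmogorov Neighborhoods.** Millar also asks for protection against contamination, such as roundoff, that is small only in the Kolmogorov norm $|\cdot|_K$. Let $F_y$ be the empirical cdf, and for $\lambda\ge1$ put
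$$D^\lambda_y(P)=D_y(P)+\big(\sqrt n\,|F_y-F_P|_K-\lambda\big)_+.$$
This criterion is also free of the model.

(2.10) **Corollary.** *If $P\in\mathcal P$ and $D_y^\lambda(P)\le D_y^\lambda(P_0)+1/n$, then*
$$|F_P-F_{P_0}|_K\le2|F_y-F_{P_0}|_K+(\lambda+2)n^{-1/2}.$$
*If moreover $|F_y-F_{P_0}|_K\le\lambda n^{-1/2}$, then (2.6) holds under the hypotheses, and on the event, of Theorem (2.4).*

Indeed, $0\le D_y\le1$, so the penalty at $P$ exceeds that at $P_0$ by at most $2$. This gives the first assertion. In the second case the penalty at $P_0$ vanishes, so $D_y(P)\le D_y(P_0)+1/n$. To apply the corollary, recall from Massart, 1990, that outside probability $2e^{-z}$,
$$|F_y-F_{P_0}|_K\le|F_G-F_{P_0}|_K+m/n+\sqrt{z/(2n)}.$$

## 3. Examples

Except in (3B), the rates below are stated for clean data. Under contamination the terms $h^2(G,P_0)+m/n$ are added to the squared Hellinger error.

**(3A) Monotone Likelihood Ratio.** Corollary (2.7c) covers all natural exponential families on the line, discrete ones included, and all location families with a log-concave density. Its bound is of the order at which even two given members cannot be distinguished: if $nh^2(P,Q)\le1/8$, the two error probabilities of any test sum to at least $1/2$. Thus one recipe estimates location at rate $n^{-1/2}$ for the normal density, $(n\log n)^{-1/2}$ for the triangular, and $n^{-1}$ for the exponential.

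**(3B) Uniform Distributions.** For the uniform laws on $[0,\theta]$ and $[0,\eta]$, with $\theta\le\eta$, the Kolmogorov distance is $1-\theta/\eta$ and $h^2=1-\sqrt{\theta/\eta}$. These agree within a factor $2$.

Use $D^\lambda$ with $\lambda=\sqrt{2z}$ and $z\ge1$. After $m$ replacements in a uniform sample, the error in either sense is at most $C(m+z)/n$, outside probability $3e^{-z}$. This follows from the second part of (2.10) if $m\le\lambda\sqrt n/2$, and from the first part otherwise. The same estimator has error $O_P(n^{-1/2})$ uniformly over Kolmogorov balls of radius $O(n^{-1/2})$. So, at a fixed confidence level, protection over those balls is compatible with the rate $1/n$ at the model.

**(3C) Unbounded Likelihood.** Let $P_\theta$ have density proportional to $|x-\theta|^{-a}$ on $|x-\theta|\le1$, where $0<a<1$. The likelihood is infinite at every observation. Here $k\le4$, and $h^2(P_\theta,P_\eta)$ is of order $\min(1,|\theta-\eta|^{1-a})$. Corollary (2.7b) gives the optimal rate $n^{-1/(1-a)}$ for $\theta$.

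**(3D) Normal Mixtures.** A linear combination of $j$ normal densities has at most $2(j-1)$ sign changes (Kalai, Moitra and Valiant, 2010). By (2.7a), mixtures of $j$ normals are estimated with squared error of order $(j\log n)/n$. No restriction is placed on the weights, means or variances.

**(3E) Log-concave Densities.** Let $\mathcal P$ consist of all log-concave densities. Those with mean $0$ and variance $1$ have Hellinger entropy at most $Cs^{-1/2}$ (Kim and Samworth, 2016). Take a net of them, and form the location-scale family of each net point. Within such a family, a difference of cdf's changes sign at most once. Lemma (4.9) therefore gives
$$\log N(s,\mathcal P,h_{\mathcal J})\le Cs^{-1/2}+C\log(n/s),$$
and $\varepsilon^2=Cn^{-4/5}$ satisfies (2.5).

To bound $\rho_n$, discard the at most $36$ short intervals that meet a tail of mass $1/n$ of $P$ or $Q$. Each contributes at most $1/n$. On any other short interval, comparison with the uniform distribution gives
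$$e(W)\le2n^{-1}(\operatorname{osc}_W\log p+\operatorname{osc}_W\log q).$$
Since $p\circ F_P^{-1}$ is concave, $\log p$ has variation at most $2\log n$ between the two tails. Hence $\rho_n\le C(\log n)/n$.

The squared error is thus of order $n^{-4/5}$. This is the minimax rate, which Kim and Samworth obtained for maximum likelihood with clean data. The robust bound of Baraud and Birgé, 2016, has additional logarithms.

**(3F) Smooth Densities.** Take the densities on $[0,1]$ that lie in a Hölder ball of order $\beta>1/2$ and are bounded below by a positive constant. The entropy is $O(s^{-1/\beta})$. Short intervals have length $O(1/n)$, so $\rho_n=O(n^{-2\min(\beta,1)})$. The squared error has the minimax order $n^{-2\beta/(2\beta+1)}$. Since $D_x$ is convex in $P$, the estimator solves a convex problem.

**(3G) Cramér-von Mises Weights.** No fixed finite weight has a guarantee like (2.8). By Millar's formula (2.8), the asymptotic variance of his estimator is continuous, in the supremum norm, in the derivative $\xi=\partial F_\theta/\partial\theta$. Adding a small rapid oscillation to $\xi$ barely changes this variance, but it makes the information $\int(d\xi/dF)^2dF$ arbitrarily large.

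## 4. Proofs

Theorem (2.4) is proved in the first three steps, and the remaining results in the last three.

**Step (i). Stability and Concentration.** Call a function $Z$ of $n$ observations *$v$-stable* if there are functions $\alpha_i\ge0$ with $\sum_i\alpha_i(x)^2\le v$ for all $x$, and
$$|Z(x)-Z(y)|\le\sum_{i:x_i\ne y_i}[\alpha_i(x)+\alpha_i(y)]\qquad\text{for all }x,y.$$
Changing $m$ observations then changes $Z$ by at most $2\sqrt{mv}$.

(4.1) **Proposition.** *For any probabilities $P,Q$, with or without atoms, $S_x(P)-S_x(Q)$ is $32h^2(P,Q)/n$-stable.*

*Proof.* Put $a(I)=\sqrt{P(I)}-\sqrt{Q(I)}$. The triangle inequality in Hilbert space gives, for disjoint sets,
$$\sum_ja(I_j)^2\le2h^2(P,Q),\qquad \Big|a\Big(\bigcup_jI_j\Big)\Big|\le\sum_j|a(I_j)|.$$
Delete from $x$ the observations with $x_i\ne y_i$. Arcs with no deleted endpoint are unchanged, and the others merge into larger arcs. (If no observation remains, the only arc is the whole line.) The sum of $a(I)$ over arcs therefore changes by at most twice the sum of $|a(I)|$ over the arcs having a deleted endpoint.

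The same deletion applied to $y$ leaves the same configuration. So one may take
$$\alpha_i(x)=2n^{-1/2}\big(|a(I_i^-)|+|a(I_i^+)|\big),$$
where $I_i^\pm$ are the two arcs adjoining $x_i$. Each arc adjoins two observations, whence $\sum\alpha_i^2\le32h^2/n$. Q.E.D.

The next lemma is the argument of Marton, 1996; see also Boucheron, Lugosi and Massart, 2013, Chap. 8. The proof is included because the two-sided form is needed.

(4.2) **Lemma.** *If $Z$ is $v$-stable and $X$ is an i.i.d. sample from $G$, then $\log Ee^{t(Z(X)-EZ(X))}\le vt^2$ for all real $t$.*

*Proof.* Let $\mu$ have density proportional to $e^{tZ}$ with respect to $G^n$, and let $K$ be its relative entropy. Construct $X\sim G^n$ and $X'\sim\mu$ one coordinate at a time. At stage $i$, use a maximal coupling of $G$ with the conditional law of $X_i'$ given $X'_{<i}$. Let $f_i$ be the density of that law with respect to $G$.

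Later coordinates of $X$ are independent of the first $i$ pairs. Later coordinates of $X'$ depend on those pairs only through $X'_{\le i}$. Hence
$$\Pr(X_i\ne X_i'\mid X,X'_{<i})=(1-f_i(X_i))_+,\qquad \Pr(X_i\ne X_i'\mid X',X_{<i})=(1-1/f_i(X_i'))_+.$$
Now $(1-f)_+^2+f(1-1/f)_+^2\le2(f\log f-f+1)$. By the chain rule for entropy, the expected squares of these $2n$ conditional probabilities sum to at most $2K$. Stability and the Cauchy-Schwarz inequality give $|EZ(X')-EZ(X)|\le2\sqrt{vK}$. Finally,
$$\log Ee^{t(Z-EZ)}=t[EZ(X')-EZ(X)]-K\le2|t|\sqrt{vK}-K\le vt^2.$$
Q.E.D.

**Step (ii). The Mean of the Criterion.** With $X$ sampled from $G$, put $\Delta(P)=E[S_X(G)-S_X(P)]$.

(4.3) **Proposition.** *For all $G,P,Q$ one has $0\le\Delta(P)\le h^2(G,P)$ and $|\sqrt{\Delta(P)}-\sqrt{\Delta(Q)}|\le h(P,Q)$. Moreover,*
$$h^2(P,Q)\le1600[\Delta(P)+\Delta(Q)]+\rho_n(P,Q)+1/n.$$

*Proof.* For $0<L<1$ and $0\le u<1$, let $W_u$ be the set where $F_G$ lies in $(u,u+L]$ modulo $1$. Then $G(W_u)=L$, and $W_u$ is an interval if $u<1-L$. Every finite measure $\nu$ satisfies

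$$\int_0^1\nu(W_u)\,du=L\,\|\nu\|,\tag{4.4}$$

where $\|\nu\|$ is its total mass.

Up to null sets, the arc starting at $X_1$ is $W_u$ with $u$ uniform and $L$ an independent variable of density $(n-1)(1-L)^{n-2}$. Thus $ES_X(P)=\sqrt n\,E\int_0^1\sqrt{P(W_u)}\,du$. Put $b_P(u)=(\sqrt{P(W_u)}-\sqrt L)^2$. Expanding the square and using (4.4),

$$\Delta(P)=E\Big[\sqrt{nL}\;\frac1{2L}\int_0^1b_P(u)\,du\Big].\tag{4.5}$$

Let $\nu=(\sqrt{dP}-\sqrt{dQ})^2$, which has mass $2h^2(P,Q)$. In the notation of Step (i), $\nu(W)=a(W)^2+2e(W)\ge a(W)^2$. Since $E\sqrt{nL}\le1$, Minkowski's inequality and (4.4) show that $\sqrt\Delta$ is $1$-Lipschitz. As $\Delta(G)=0$, the first assertions follow.

The event $1/(4n)\le L\le1/(2n)$ has probability at least $1/16$, and on it $\sqrt{nL}\ge1/2$. Writing $b=b_P+b_Q$, we can therefore fix $L$ in this range with
$$\frac1{2L}\int_0^1b(u)\,du\le32[\Delta(P)+\Delta(Q)].$$

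Call $u$ *balanced* if $P(W_u)$ and $Q(W_u)$ both lie in $[L/2,2L]$. For every $u$ we have $\nu(W_u)\le2b(u)+2e(W_u)$. If $u$ is not balanced, then $b(u)\ge L/12$, and so
$$\nu(W_u)\le P(W_u)+Q(W_u)\le4L+2b(u)\le50\,b(u).$$
By (4.4),
$$h^2(P,Q)\le\frac{50}{2L}\int_0^1b(u)\,du+\frac1L\int_{\text{balanced}}e(W_u)\,du.$$

In the last integral, group the values $u<1-L$ by their residue modulo $L$. Each group gives disjoint short intervals, so these values contribute at most $\rho_n(P,Q)$. The values $u\ge1-L$ contribute at most $2L\le1/n$. Q.E.D.

**Step (iii). Proof of (2.4).** Using quantiles of $G$ and $P_0$, choose a partition $\mathcal J$ into at most $2n^3$ intervals, each with $G(J)\le n^{-3}$ and $P_0(J)\le n^{-3}$. Fix a point in each cell, and let $\bar P$ put mass $P(J)$ at the point of $J$. Then $h(\bar P,\bar Q)=h_{\mathcal J}(P,Q)$. With $n_J$ the number of observations in $J$, define
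$$T_x(P)=\sum_J\sqrt{n_JP(J)/n},\qquad R_x(P)=S_x(\bar P)+\sqrt2\,T_x(P).$$

Let $S^\circ$ be the value of $S_x(P)$ when the mass of all occupied cells is discarded. It is the same for $P$ and $\bar P$. The arcs cut an occupied cell into at most $n_J+1\le2n_J$ pieces. By subadditivity of the square root and Cauchy-Schwarz, both $S_x(P)$ and $S_x(\bar P)$ lie between $S^\circ$ and $S^\circ+\sqrt2T_x(P)$. Therefore
$$S_x(P)\le R_x(P)\le S_x(P)+3T_x(P).$$
Since $\sqrt{n_J}\le n_J$, we have $T_x(P_0)\le1/n$ for all $x$, and
$$ET_X(P)\le\sqrt n\sum_JG(J)\sqrt{P(J)}\le1/n.$$
Let $V(P)$ be $R_X(P)-R_X(P_0)$ minus its expectation. It follows that

$$S_X(P)-S_X(P_0)\le V(P)+\Delta(P_0)-\Delta(P)+6/n.\tag{4.6}$$

Next we bound $V$. Deleting $j$ observations from $J$ lowers $\sqrt{n_J}$ by at most $j/\sqrt{n_J}$. Hence $T_x(P)-T_x(Q)$ is $2h_{\mathcal J}^2(P,Q)/n$-stable, with $\alpha_i=|a(J)|/\sqrt{n\,n_J}$ for $x_i\in J$. Together with (4.1), this shows that $R_x(P)-R_x(Q)$ is $64h_{\mathcal J}^2(P,Q)/n$-stable.

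By (4.2), $V$ has sub-Gaussian increments for the metric $Cn^{-1/2}h_{\mathcal J}$. It is a continuous function of finitely many cell probabilities, so its suprema are measurable. Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) gives, outside probability $2e^{-u}$,
$$\sup_{B(r)}V\le C_1n^{-1/2}\big(w(r)+r\sqrt u\big),$$
with $C_1$ absolute. Apply this with $r_j=2^j\varepsilon$ and $u_j=z+j+2$, for $j\ge0$. The exceptional probabilities sum to less than $e^{-z}$. Work on the complementary event.

Given $P$, write $h=h(P,P_0)$, and take the least $j$ with $h\le r_j$. Then $r_j^2\le4h^2+\varepsilon^2$ and $j\le\sqrt n\,r_j$. Choose $c_0$ so that $8C_1c_0=1/6400$. Young's inequality gives $r_j\sqrt{u_j/n}\le c_0r_j^2+C(z+1)/n$. By (2.5),

$$V(P)\le h^2/6400+C(\varepsilon^2+z/n).\tag{4.7}$$

On the other hand, (4.3) and (2.5) give
$$\Delta(P)-\Delta(P_0)\ge h^2/3200-2h^2(G,P_0)-\delta^2-1/n.$$
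By (4.1), passing from $X$ to $y$ changes $S(P)-S(P_0)$ by at most $12h\sqrt{m/n}$, which is at most $h^2/12800+Cm/n$. Combining these facts with (4.6) and (4.7),
$$D_y(P)-D_y(P_0)\ge\frac{h^2}{12800}-C\Big[h^2(G,P_0)+\varepsilon^2+\delta^2+\frac{m+z}n\Big].$$
This holds for all $P$, $m$ and $y$ at once, and it implies (2.6). Q.E.D.

**Step (iv). Proof of (2.7).** Two lemmas are needed.

(4.8) **Lemma.** *If $P,Q$ cross at most $k$ times, then $\rho_n(P,Q)\le k/n$.*

*Proof.* The identity $\sqrt{ab}=\frac14\int_0^\infty\min(a,tb)\,t^{-3/2}dt$ gives
$$e(W)=\frac14\int_0^\infty\big[\min(P(W),tQ(W))-(P\wedge tQ)(W)\big]t^{-3/2}dt.$$
The bracket vanishes if $P-tQ$ has one sign on $W$. For each $t$ it is therefore nonzero for at most $k$ of a set of disjoint short intervals, and for those it is at most $\min(1,t)/n$. Integrate over $t$. Q.E.D.

(4.9) **Lemma.** *Suppose no difference of two cdf's from $\mathcal P$ takes alternating nonzero signs at $k+1$ points. If $\mathcal J$ consists of at most $2n^3$ intervals, then $\log N(s,\mathcal P,h_{\mathcal J})\le Ck\log(n/s)$ for $0<s\le1$.*

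*Proof.* Let $M=|\mathcal J|$ and $\eta=s^2/M$. Let $F(j)$ be the mass of the first $j$ cells. Associate with $F$ the set of pairs $(j,l)$ such that $0\le l\eta<F(j)$.

These sets do not shatter $k+1$ pairs. Shattered pairs would have distinct $j$, and the two alternating patterns would produce a forbidden difference. By Sauer's lemma there are at most $(3M/\eta)^k$ such sets. Two distributions with the same set have cell probabilities within $2\eta$, and so $h_{\mathcal J}^2\le M\eta=s^2$. Q.E.D.

If a difference of cdf's alternates at $k+1$ points, then $P-Q$ gives alternating masses to $k+2$ consecutive intervals. This is impossible with at most $k$ crossings. So (4.9) applies to each $B(r)$, and $w(r)\le Cr\sqrt{k\log n}$ for $r\ge n^{-1/2}$. With (4.8), this proves (a).

For (b), use that bound when $r>r_0$, and use $w(r)\le Cr\sqrt{d\log A}$ when $r\le r_0$.

For (c), let $P_1<P_2<P_3$. The product $p_1p_3$ vanishes wherever $p_2$ does. Otherwise the defining inequalities would force $p_2$ to vanish everywhere to the left and to the right of that point. Where $p_2>0$, the ratio $p_1/p_2$ decreases and $p_3/p_2$ increases. Chebyshev's association inequality under $P_2$ gives
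$$\int\sqrt{p_1p_3}\le\int\sqrt{p_1p_2}\,\int\sqrt{p_2p_3}.$$
Thus $-\log(1-h^2)$ is superadditive along the family. It is at least $h^2$, and it is at most $2h^2$ when $h\le1/2$.

For $s\le r\le1/2$, an $s$-separated subset of $B(r)$ consequently has at most $2+4r^2/s^2\le(3r/s)^2$ elements. Part (b) now applies once $n$ exceeds an absolute constant. For smaller $n$ the assertion follows from $h\le1$. Q.E.D.

**Step (v). Proof of (2.8).** Put $G=P_0=P_{\theta_0}$, and let $\ell$ be the score.

*Rate of convergence.* Differentiability and identifiability imply that, for small $r$, the parameters of $B(r)$ lie within $O(r)$ of $\theta_0$. The Lipschitz condition then gives the covering bound in (2.7b). In case (a), tightness of $\sqrt n(\hat\theta_n-\theta_0)$ follows.

In case (b) the covering bound holds for all $r$, so it suffices to verify (2.5) with $\delta=0$ for large $n$. We use the following fact. If $f\in L^2(\mu)$, and $\bar f$ is obtained by averaging $f$ over disjoint intervals whose largest $\mu$-mass tends to zero, then $\bar f\to f$ in $L^2(\mu)$. This is clear for step functions, which are dense.

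Suppose that $\rho_n(P_{\theta_n},P_0)>\frac12h^2(P_{\theta_n},P_0)$ along a subsequence, with $\theta_n\to\theta$. For a short interval,
$$e(W)\le3\min_c\int_W\big(\sqrt{dP_{\theta_n}}-c\sqrt{dP_0}\big)^2,$$
because the minimum is at least $P_{\theta_n}(W)$ times the conditional squared Hellinger distance. If $\theta=\theta_0$, differentiability and the fact above, applied to $\ell$, give $\rho_n=o(|\theta_n-\theta_0|^2)$. This is a contradiction.

If $\theta\ne\theta_0$, replacing $P_{\theta_n}$ by $P_\theta$ changes $\sum e(W_j)$ by at most $3h(P_{\theta_n},P_\theta)$. Put $\mu=P_\theta+P_0$, $f=dP_\theta/d\mu$ and $\phi(t)=\sqrt{t(1-t)}$. The new sum equals $\int[\phi(\bar f)-\phi(f)]\,d\mu$, which tends to zero. This too is a contradiction, since $h(P_\theta,P_0)>0$.

*The local limit.* Put $M_n(t)=n[S_X(P_{\theta_0+t/\sqrt n})-S_X(P_0)]$. By (4.1) and (4.2), the centered process has sub-Gaussian increments of order $|t-t'|$ on compact sets. By (4.3), its means are equicontinuous there. So $M_n$ is tight. The same results give
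$$E\,n|S_X(P)-S_X(Q)|\le C\sqrt n\,h(P,Q)+n\,h(P,Q)[h(P,P_0)+h(Q,P_0)].$$

To find the finite dimensional limits, it therefore suffices to treat distributions with density $1+n^{-1/2}g\circ F_{P_0}$ relative to $P_0$. Here $g$ is smooth, has compact support in $(0,1)$, and has integral zero. The scores $\langle t,\ell\rangle$ are then reached by approximation in $L^2$.

Write the uniform spacings as $L_i=\tau_i/\sum_j\tau_j$, $0\le i\le n$, with $\tau_i$ independent standard exponentials. Let $g_i$ be the mean of $g$ over the $i$th spacing. With probability tending to one, $g$ vanishes on the two end spacings. Taylor's formula shows that the quantity corresponding to $M_n$ is
$$\frac12\sum_i\sqrt{L_i}\,g_i-\frac1{8\sqrt n}\sum_i\sqrt{L_i}\,g_i^2+o_P(1).$$
With $\gamma=E\sqrt{\tau_0}=\sqrt\pi/2$, the second term tends to $-\frac\gamma8\int g^2$.

Since $\sum\tau_ig_i=0$, the first term equals
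$$\tfrac12\Big(\sum_j\tau_j\Big)^{-1/2}\sum_i\zeta_ig_i,\qquad \zeta_i=\sqrt{\tau_i}-\gamma\tau_i.$$
The $\zeta_i$ are i.i.d. with mean zero and variance $1-\gamma^2$. Uniformly in $i$,
$$g_i=g(i/n)+n^{-1/2}g'(i/n)\,\beta_n(i/n)+o_P(n^{-1/2}),$$
where the interpolated quantile process $\beta_n$ is tight in $C[0,1]$. Also $n^{-1}\sum\zeta_if(i/n)\to0$ in probability, uniformly for $f$ in compact subsets of $C[0,1]$. So $g_i$ may be replaced by $g(i/n)$, and the central limit theorem applies, jointly for finitely many $g$.

Hence $M_n$ converges weakly, uniformly on compact sets, to
$$\tfrac12\sqrt{1-\gamma^2}\,\langle t,U\rangle-\tfrac\gamma8\langle t,\mathcal It\rangle,\qquad U\sim N(0,\mathcal I).$$
The unique maximizer is centered normal with covariance $4(1-\gamma^2)\gamma^{-2}\mathcal I^{-1}=(16/\pi-4)\mathcal I^{-1}$. The argmax theorem completes the proof. Q.E.D.

**Step (vi). Proof of (2.9).** Fix an integer $M\ge8A$, and let $l=\lfloor k/(3M)\rfloor$. In each block $[b-1,b)$, $1\le b\le Ml$, choose an independent uniform point $\omega_b$.

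For each residue $j$ modulo $M$, define $P_j$ as follows. It gives block $b$ the mass $1/(Mn)$, spread uniformly over the dyadic subinterval of length $2^{-s}$ containing $\omega_b$, where $s\in\{0,\dots,M-1\}$ is the residue of $j+b$. The remaining mass is uniform on $[-1,0)$.

Within each block the intervals of $P_j$ and $P_{j-1}$ are nested, and their lengths differ by a factor of at least $2$. Hence the two distributions cross at most $3Ml\le k$ times, and
$$h^2(P_j,P_{j-1})\ge(1-2^{-1/2})\,l/n\ge l/(4n).$$

Generate $Y_1,\dots,Y_n$ independently given $\omega$. Each equals $\omega_b$ with probability $1/(Mn)$, for each $b$, and is otherwise uniform on $[-1,0)$. The numbers $D(Y,P_j)$ cannot decrease strictly all the way around a cycle. So for some fixed $j$,
$$\Pr\{D(Y,P_{j-1})\le D(Y,P_j)\}\ge1/M.$$

Call an index $i$ *bad* if $Y_i$ lies in a block with $j+b\equiv0$, or in a block already used by an earlier index. Obtain $X$ from $Y$ by redrawing each bad observation uniformly from the interval of $P_j$ in its block. Given the pair $(P_j,P_{j-1})$, the points $\omega_b$ with $j+b\not\equiv0$ are independent and uniform on the intervals of $P_j$. Conditionally on the pair, therefore, $X$ is an i.i.d. sample from $P_j$.

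The number of indices in blocks with $j+b\equiv0$ is binomial with mean $l/M$. The number of pairs of indices sharing a block has mean at most $l/(2M)$ and variance at most $2l/M$. By Chebyshev's inequality, once $l$ is large in terms of $M$, the number of bad indices exceeds $2l/M$ with probability at most $1/(2M)$.

Consequently there is a value $(P,Q)$ of the pair for which, with conditional probability at least $1/(2M)$, we have $D(Y,Q)\le D(Y,P)$ and at most $2l/M\le nh^2(P,Q)/A$ bad indices. Condition on that value, and reset $Y=X$ whenever there are more than $2l/M$ bad indices. The theorem follows with $c=1/(24M)$. Q.E.D.

## 5. Extensions

**(5A) Other Sample Spaces.** A standard Borel space, such as $R^d$, can be mapped into the line by a fixed Borel injection. This preserves Hellinger distances. Theorem (2.4) and Theorem (2.8) under hypothesis (b) therefore hold on any such space, with one criterion for all families. The quantity $\rho_n$ depends on the chosen map, and crossings will usually be unbounded, so Corollary (2.7) is useful chiefly on the line.

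**(5B) Large Families.** When the entropy integral is too large, one may minimize $D_y$ over a maximal $\eta$-separated subset of $\mathcal P$. Suppose that every ball of radius $r\ge\eta/2$ in $\mathcal P$ can be covered by $e^d$ balls of radius $r/2$, where $d\ge1$. Then the subset has $w(r)\le Cr\sqrt d$. For the resulting estimator $\hat P$, Theorem (2.4) gives, outside probability $e^{-z}$,
$$h^2(\hat P,G)\le C\Big[\inf_{P\in\mathcal P}h^2(G,P)+\eta^2+\frac{d+m+z}{n}+\sup_{P,Q\in\mathcal P}\rho_n(P,Q)\Big].$$
Apart from the resolution term, this is the LeCam-Birgé bound.
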